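\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Orthogonal projectors and fixed matrix expressions at the asymptotic cost of one matrix vector product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $\eps>0$ and let $n$ and $m-n$ be large. After preprocessing, the orthogonal projector onto any $n$-dimensional subspace of $\R^m$ can be applied to a vector in $(2+\eps)n(m-n)$ flops, in a single pass over $(1+\eps)n(m-n)$ stored numbers, with rounding error growth polynomial in $m$. The constants 2 and 1 are optimal. More generally, in exact arithmetic and after preprocessing, any fixed expression built from an $N\times N$ matrix by transposes, sums, products, inverses and matrix functions can be applied in $(2+o(1))N^2$ flops. The bounds are asymptotic, and no speedup at practical sizes is claimed.
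\end{abstract}

\end{frontmatter}

An $n$-dimensional subspace of $\R^m$ has $n(m-n)$ degrees of freedom, and Irving \cite{irving} showed that this many floats describe an orthonormal basis for it. By his Theorem~1, every such subspace is spanned by the first $n$ columns of a matrix
\begin{equation}\label{banded}
G=H_1H_2\cdots H_n,\qquad H_i=I-2v_iv_i^T,
\end{equation}
where the unit vector $v_i$ vanishes outside positions $i,\dots,i+m-n$. A basis is a choice, however. The operator that belongs to the subspace itself is the orthogonal projector $P=G\,\mathrm{diag}(I_n,0)\,G^T$. To apply it in this form we sweep through the $v_i$ twice, in opposite orders, at a cost of about $8n(m-n)$ flops. An explicit trapezoidal basis needs about $4n(m-n/2)$ flops and is also read twice. The lower triangle of $P$ is read only once, but has about $m^2/2$ entries. For $m=2n$, the best of these counts are $6n^2$ flops and $2n^2$ floats read, while counting parameters gives lower bounds of only about $2n^2$ and $n^2$.

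We show that the parameter count is attained. As $\min(n,m-n)\to\infty$, every projector can be preprocessed so that one pass over $(1+o(1))n(m-n)$ floats applies it in $(2+o(1))n(m-n)$ flops (Theorem~\ref{projector}). The reason is not special to projectors. Suppose that a linear map is an expression of bounded length in matrices with $s$ entries in total, all dimensions being at most $N$. Then $2s+o(N^2)$ flops suffice after preprocessing, although the expression may use each matrix several times and contain inverses or other matrix functions (Theorem~\ref{general}). For example, the three vectors $Ax$, $A^2x$ and $A^{-1}x$ together cost asymptotically as much as $Ax$.

The closest earlier results concern products that can be formed simultaneously. Brockett and Dobkin \cite{brockett} multiply an $N\times N$ matrix by a fixed number of given vectors with $N^2+o(N^2)$ multiplications, and Coppersmith \cite{coppersmith} handles $N^{0.17}$ vectors with $O(N^2\log^2N)$. Symmetry is known to halve the multiplications in a matrix vector product, at the expense of extra additions \cite{solomonik,yelim}. For successive products, the matrix powers kernel \cite{powers} saves memory traffic when the matrix is sparse and partitions well, but does not save flops. We know of no earlier method that merges successive products with a general dense matrix into one.

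Our algorithms are \emph{programs} in which each step adds or subtracts two available numbers or multiplies one by a stored real constant. The constants are computed from the matrices in advance, and this work is not counted. Every multiplication has its own constant, so a program with $L$ multiplications makes one pass over $L$ floats. The \emph{workspace} is the largest number of other values held at one time. A matrix has \emph{cost} $\kappa$ if it and its transpose can each be applied in $\kappa$ flops, with workspace linear in the dimensions involved. A possibly rectangular matrix is \emph{monomial} if it has at most one nonzero in each row and column. Monomial matrices permute, scale, pad and extract blocks.

The obstacle to a single pass is that the factors of a product may be needed in the wrong order. Transposition reverses their order, and the following theorem shows that it is almost free:

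\begin{theorem}\label{transpose}
For every $\eta>0$ there is a $\delta>0$ such that every $Z\in\R^{b\times b}$ can be written as
\begin{equation}\label{flip}
Z=\sum_{e=1}^{c}L_eZ^TR_e+W,
\end{equation}
where $c=O(b^\eta)$, the matrices $L_e$ and $R_e$ are monomial and independent of $Z$, and the correction $W$ has cost $O(b^{2-\delta})$. The implied constants depend only on $\eta$.
\end{theorem}
\begin{proof}
Fix an integer $t\ge4$ with $1/\log_2t+4/t\le\eta$. Pad $Z$ with zeros to an order $t^r<tb$. The leading $b\times b$ block of a decomposition of the padded matrix is a decomposition of $Z$, so we may assume that $b=t^r$.

View $\R^{b\times b}$ as the tensor product of $r$ copies of $\R^{t\times t}$. For $J\subseteq\{1,\dots,r\}$, let $T_J$ transpose the factors in $J$. If $E_{ij}$ denotes a matrix unit on those factors tensored with the identity on the others, then
\begin{equation}\label{partial}
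T_J(Y)=\sum_{i,j\in\{1,\dots,t\}^J}E_{ij}YE_{ij}.
\end{equation}
This sum has $t^{2|J|}$ terms, and each $E_{ij}$ is monomial. Write $Z=\sum_\sigma Z_\sigma$, where $\sigma\subseteq\{1,\dots,r\}$ and $Z_\sigma$ is skew-symmetric in the factors in $\sigma$ and symmetric in the others. Then $T_J(Z_\sigma)=(-1)^{|J\cap\sigma|}Z_\sigma$.

Let $\phi$ be the polynomial of least degree with $\phi(j)=(-1)^j$ for all integers $j$ such that $|j-r/2|\le r/t$. Its degree is at most $2r/t$. Since $|\sigma|$ is an affine function of the $r$ signs $(-1)^{|\{k\}\cap\sigma|}$, there are numbers $a_J$ with
\begin{equation*}
\phi(|\sigma|)=\sum_{|J|\le2r/t}a_J(-1)^{|J\cap\sigma|}
\end{equation*}
for all $\sigma$. Define
\begin{equation*}
W=Z-\sum_{|J|\le2r/t}a_JT_J(Z^T)=\sum_\sigma\left(1-(-1)^{|\sigma|}\phi(|\sigma|)\right)Z_\sigma.
\end{equation*}
By (\ref{partial}) this gives (\ref{flip}) with $c\le2^rt^{4r/t}\le b^\eta$. Moreover $W=W_++W_-$, where $W_+$ collects the terms with $|\sigma|<r/2-r/t$ and $W_-$ collects those with $r-|\sigma|<r/2-r/t$.

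To apply $W_\pm$, use the following basis of $\R^{t\times t}$, which consists of rank one matrices:
\begin{equation*}
\underbrace{e_ie_i^T,\quad(e_i\pm e_j)(e_i+e_j)^T\ \ (i<j)}_{\text{good}},\qquad
\underbrace{e_ie_j^T\ \ (i<j)}_{\text{bad}}.
\end{equation*}
The span of the good elements contains the symmetric matrices for the sign $+$ and the skew-symmetric matrices for the sign $-$. Hence $W_\pm$ is a combination of the tensor products of basis elements having fewer than $r/2-r/t$ bad factors. Let $\Omega$ be the set of these products. A uniformly random product has $r/2-r/(2t)$ bad factors on average, so Hoeffding's inequality gives
\begin{equation*}
|\Omega|\le b^2e^{-r/(2t^2)}.
\end{equation*}

Group the terms by their first factor, so that $W_\pm=\sum_\omega(u_\omega w_\omega^T)\otimes W_\omega$, and evaluate
\begin{equation*}
W_\pm x=\sum_\omega u_\omega\otimes\left(W_\omega(w_\omega^T\otimes I)x\right)
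\end{equation*}
recursively, visiting only prefixes of members of $\Omega$. A prefix of length $k$ accounts for at most $3t^{r-k}$ additions. It also has at least $t^{r-k}$ extensions in $\Omega$, obtained by appending good factors. Each level of the recursion therefore takes at most $3|\Omega|$ additions, and there are $|\Omega|$ multiplications at the bottom. Depth first evaluation needs workspace $O(b)$, and exchanging $u_\omega$ with $w_\omega$ applies the transpose. The cost is $O(r|\Omega|)=O(b^{2-\delta})$ for $\delta=1/(3t^2\ln t)$.
\qed\end{proof}

The price of (\ref{flip}) is that one vector turns into $O(b^\eta)$ vectors. These are available simultaneously, so they can share their arithmetic. We use a variant of thin matrix multiplication \cite{brockett,coppersmith} that keeps the leading constant for additions as well as multiplications:

\begin{theorem}\label{batch}
For every $\eps>0$ there is an $\eta>0$ such that the following holds for all large $b$ and all $C\in\R^{b\times b}$. Given at most $b^\eta$ vectors simultaneously, a program can multiply them all by $C$ and by $C^T$ using at most $(1+\eps)b^2$ multiplications, $(1+\eps)b^2$ additions and workspace $b^{1+\eps}$.
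\end{theorem}
\begin{proof}
We start from an identity of Sch\"onhage \cite{schonhage}. Take \emph{single} variables $y_i,z_i$ for $i\le3$ and \emph{double} variables $y_{ij},z_{ij}$ for $i,j\le2$, and put
\begin{equation*}
\hat y=\begin{pmatrix}y_{11}&y_{12}&0\\y_{21}&y_{22}&0\\-y_{11}-y_{21}&-y_{12}-y_{22}&0\end{pmatrix},\qquad
\hat z=\begin{pmatrix}z_{11}&z_{12}&-z_{11}-z_{12}\\z_{21}&z_{22}&-z_{21}-z_{22}\\0&0&0\end{pmatrix}.
\end{equation*}
Consider the ten products
\begin{equation*}
\pi_{ij}=(y_i+\hat y_{ij})(z_j+\hat z_{ij}),\qquad\pi_0=-(y_1+y_2+y_3)(z_1+z_2+z_3).
\end{equation*}
Each column of $\hat y$ and each row of $\hat z$ sums to zero, so the sum of all ten products is $\pi=\sum_{i,j\le2}y_{ij}z_{ij}$. Also, $y_iz_j$ is the only term of $\pi_{ij}$ without a double variable.

In the $r$th tensor power, the variables on either side are strings of $r$ letters. Set all of them to zero except those with exactly $\ell$ double letters. A surviving string is described by the set $J$ of its double positions, the list $\alpha$ of its single letters, and the list $\gamma$ of its double letters. For $|J|=\ell$ we then have
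\begin{equation}\label{thin}
\bigotimes_{k\in J}\pi\ \otimes\ \bigotimes_{k\notin J}\pi_{\alpha_k\beta_k}=\sum_\gamma y_{J\alpha\gamma}\,z_{J\beta\gamma},
\end{equation}
because the positions in $J$ use up all the double letters on both sides. The left side expands into tensor products with at most $\ell$ factors $\pi_0$. If $\rho=9\ell/(r-\ell+1)<1$, the number of such products is
\begin{equation*}
S=\sum_{i\le\ell}\binom ri9^{r-i}\le\frac1{1-\rho}\binom r\ell9^{r-\ell},
\end{equation*}
since each term is at most $\rho$ times the next. Each product has the form $\lambda_\omega(y)\mu_\omega(z)$, where $\lambda_\omega$ and $\mu_\omega$ are signed sums of at most $3^r$ variables. Multiplying (\ref{thin}) by a coefficient $B^J_{\alpha\beta}$ and summing gives
\begin{equation}\label{trilinear}
\sum_{J,\alpha,\beta,\gamma}y_{J\alpha\gamma}\,B^J_{\alpha\beta}\,z_{J\beta\gamma}=\sum_{\omega=1}^S\lambda_\omega(y)\,\tilde B_\omega\,\mu_\omega(z),
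\end{equation}
where each $\tilde B_\omega$ is a sum of some of the $B^J_{\alpha\beta}$.

This identity is trilinear, so it remains true when the $B^J_{\alpha\beta}$ are $g\times g$ blocks, the $y$ variables are row vectors, and the $z$ variables are column vectors. Take $g=4^r$, store the $\tilde B_\omega$, and compare coefficients of $y$. We obtain a program that multiplies each of $\binom r\ell$ matrices $B^J$ of order $3^{r-\ell}g$ by $4^\ell$ vectors of its own, and adds the results to given locations. It uses $Sg^2$ multiplications and at most $S(g^2+2\cdot3^rg)$ additions. Either count is at most $(1+o(1))/(1-\rho)$ times the total number of entries in the $B^J$.

Now let $r=\lfloor\log_{25}b\rfloor$ and $\ell=\lfloor\theta r\rfloor$, where $0<\theta\le\min(\eps,1/20)$ is so small that $1/(1-\rho)\le1+\eps/2$. Cut $C$ into squares of order $3^{r-\ell}g\le12^r$ and process them in groups of $\binom r\ell\le2^r$. Padding the border and the last group with zeros gives a total area of at most $(b+12^r)^2+288^r=(1+o(1))b^2$. Thus $C$ is applied to $4^\ell$ vectors with $(1+\eps/2+o(1))b^2$ operations of each kind and workspace $O(4^\ell b)$. For large $b$ we have $b^{\theta/3}\le4^\ell\le b^{\theta/2}$.

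Finally, apply Theorem~\ref{transpose} to $Z=C^T$ with exponent $\theta/6$, obtaining $\delta$, and set $\eta=\min(\theta/8,\delta/2)$. All the required products reduce to $O(b^{\eta+\theta/6})=o(b^{\theta/3})$ simultaneous products with $C$. The monomial matrices and the correction add $o(b^2)$ flops.
\qed\end{proof}

We can now treat general expressions. The polynomials in the next theorem may have any degree, and their coefficients may depend on the matrices. They therefore include the inverse and every real primary matrix function.

\begin{theorem}\label{general}
Fix $D$ and $\eps>0$, and let $N$ be sufficiently large. Let $X_1,\dots,X_q$, with $q\le D$, be real matrices with $s$ entries in total. Suppose that $F$ is formed from the $X_i$ and monomial matrices by at most $D$ operations, each a transpose, a sum, a product, or the substitution of a square matrix into a real polynomial. Suppose also that every matrix involved has at most $N$ rows and columns. Then a program computes $Fx$ using at most $s+\eps N^2$ multiplications, $s+\eps N^2$ additions and workspace $N^{1+\eps}$.
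\end{theorem}
\begin{proof}
Implied constants may depend on $D$ and $\eps$. Call a matrix \emph{light} if it has cost $O(N\log N)$.

\emph{Step 1: remove the polynomials.} Fix an integer $t\ge16D/\eps$. We claim that for every square $A$ of order at most $N$ and every polynomial $f$,
\begin{equation}\label{krylov}
f(A)=f_0(A)+\sum_{i,j=0}^{t-1}A^iVM_{ij}U^TA^j,
\end{equation}
where $\deg f_0<t$, the matrices $U$ and $V$ have at most $2N/t$ columns, and the $M_{ij}$ are light.

Decompose the space into cyclic subspaces according to the invariant factors of $A$, each of which divides the next. Let $f_0$ be the remainder of $f$ modulo the last invariant factor of degree less than $t$, or zero if there is none. Then $(f-f_0)(A)$ vanishes on all the summands of dimension less than $t$.

Consider any other summand, with generator $v$ and monic invariant factor $\chi$ of degree $d\ge t$. The component of a vector $x$ in this summand is $p_x(A)v$ for a unique polynomial $p_x(\xi)$ of degree less than $d$. Let $u^Tx$ be the coefficient of $\xi^{d-1}$ in $p_x$. Since $p_{Ax}=\xi p_x\bmod\chi$, expansion at infinity gives
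\begin{equation*}
\frac{p_x(\xi)}{\chi(\xi)}=\sum_{k\ge0}(u^TA^kx)\,\xi^{-k-1}.
\end{equation*}
Thus $p_x$ is the polynomial part of $\chi$ times the first $d$ terms of this series. The corresponding component of $(f-f_0)(A)x$ is $\sum_{k<d}\nu_kA^kv$, where
\begin{equation*}
\sum_{k<d}\nu_k\xi^k=(f-f_0)\,p_x\bmod\chi.
\end{equation*}
Reduce $f-f_0$ modulo $\chi$ in advance. The map from $(u^TA^kx)_{k<d}$ to $(\nu_k)_{k<d}$ then consists of $O(1)$ truncations and multiplications by fixed polynomials of degree $O(d)$, including those used for division by $\chi$ \cite[chaps.\ 8, 9]{gathen}. These are Toeplitz products, so the map has cost $O(d\log d)$. The direct sum of these maps over all summands is light.

Give $V$ the columns $A^{tl}v$ and $U^T$ the rows $u^TA^{tl}$, for $0\le l<\lceil d/t\rceil$ and for every summand with $d\ge t$. There are at most $2N/t$ of each. The numbers $u^TA^kx$ occur among the entries of the $U^TA^jx$, and the vectors $A^kv$ occur among the columns of the $A^iV$. This proves (\ref{krylov}).

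Use (\ref{krylov}) at every substitution and expand. Now $F$ is a sum of $O(1)$ products, each with at most $h=O(1)$ factors. Each factor is light, or is one of at most $3D$ dense matrices, possibly transposed. The dense matrices have at most $s+4DN^2/t\le s+\eps N^2/4$ entries in total.

\emph{Step 2: remove repeated factors.} Let $b=\lceil N/p\rceil$ for a large constant $p$, and cut the dense matrices into $b\times b$ tiles $Y_1,\dots,Y_K$, padding with zeros. Then $K=O(1)$, and we can choose $p$ so that
\begin{equation}\label{area}
(K+h)b^2\le s+\eps N^2/4+9DNb+hb^2\le s+\eps N^2/2.
\end{equation}
Each dense matrix is the sum of its tiles multiplied on both sides by monomial matrices. Hence $F$ is a sum of $O(1)$ \emph{words}
\begin{equation}\label{word}
M_0A_1M_1A_2\cdots A_kM_k,\qquad k\le h,
\end{equation}
whose \emph{letters} $A_i$ are tiles or their transposes and whose \emph{coefficients} $M_i$ are light. Define
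\begin{equation*}
C_j=\sum_{i=1}^Kj^{\,i-1}Y_i,\qquad j=1,\dots,K+h.
\end{equation*}
Vandermonde matrices with distinct nodes are invertible, so every tile is a linear combination of any $K$ of the $C_j$. Go through each word from left to right. Replace each letter by a combination of $K$ matrices $C_j$ or $C_j^T$ whose indices $j$ have not yet appeared in that word, and expand before continuing. We obtain $O(1)$ words of the form (\ref{word}) in which the letters are matrices $C_j$ or $C_j^T$ with distinct indices.

\emph{Step 3: sort the factors.} Call such a word \emph{sorted} if its indices increase from right to left. Define its \emph{weight} as $N$ plus the sum of the costs of its coefficients, which need no longer be light. We claim that for each $\eta>0$ there is a $\delta>0$ such that a word of weight $\kappa$ equals a sum of $O(b^\eta)$ sorted words with total weight
\begin{equation}\label{weight}
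O(b^\eta\kappa+b^{2-\delta}).
\end{equation}
Here the implied constants may also depend on $\eta$. We prove this for all $\eta$ at once, by induction on the number of letters and then on the number of pairs of letters that are out of order. There is nothing to prove for a sorted word.

Otherwise, some adjacent letters $A_i,A_{i+1}$ are out of order. Applying (\ref{flip}) to $Z=A_iM_iA_{i+1}$ gives
\begin{equation*}
A_iM_iA_{i+1}=\sum_{e=1}^cL_eA_{i+1}^TM_i^TA_i^TR_e+W.
\end{equation*}
The word becomes the sum of $c$ swapped words and one shorter word containing $W$. Each swapped word has weight $O(\kappa)$ and one pair fewer out of order. Choose the exponents in the following sequence.
\begin{enumerate}
\item The induction hypothesis for the swapped words, with exponent $\eta/2$, supplies $\delta_1$.
\item Theorem~\ref{transpose}, with exponent $\eta_0=\min(\eta/2,\delta_1/2)$, supplies $\delta_0$.
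\item The induction hypothesis for the shorter word, with exponent $\eta_2=\min(\eta,\delta_0/2)$, supplies $\delta_2$.
\end{enumerate}
The result has $O(b^{\eta_0+\eta/2}+b^{\eta_2})=O(b^\eta)$ sorted words, of total weight
\begin{equation*}
O\left(b^{\eta_0}\left(b^{\eta/2}\kappa+b^{2-\delta_1}\right)+b^{\eta_2}\left(\kappa+b^{2-\delta_0}\right)+b^{2-\delta_2}\right).
\end{equation*}
This is (\ref{weight}) with $\delta=\min(\delta_1/2,\delta_0/2,\delta_2)$. The recursion has bounded depth, so each final coefficient is a product of $O(1)$ light matrices and corrections, possibly transposed.

\emph{Step 4: make one pass.} Use Theorem~\ref{batch} with a small tolerance $\eps'\le\eps/2$, and let $\eta'$ be its exponent. Sort all the words from Step~2 with $\eta=\min(\eta',\eps,1)/2$. For large $N$ we get at most $b^{\eta'}$ sorted words, and their total weight is $o(N^2)$.

Apply all these words to $x$ concurrently, keeping one vector for each. For $j=1,\dots,K+h$ in turn, collect the words whose next letter is $C_j$ or $C_j^T$. Serve them with one use of Theorem~\ref{batch}, and then apply their next coefficients. Since the words are sorted, all of them are finished at the end of the pass. By (\ref{area}), the letters account for at most $(1+\eps')(s+\eps N^2/2)$ operations of each kind. The coefficients and the final summation account for $o(N^2)$. Since $s\le DN^2$, the stated counts follow for small enough $\eps'$. The workspace is $O(N^{1+\eta}+N^{1+\eps'})$, which is at most $N^{1+\eps}$ for large $N$.
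\qed\end{proof}

Step~1 uses Krylov bases, which can be arbitrarily ill conditioned, and we make no stability claim for it. For projectors the banded form (\ref{banded}) lets us skip that step. It expresses $P$ as a polynomial in matrices with bounded entries, whose total size is already nearly minimal.

\begin{theorem}\label{projector}
For every $\eps>0$ there is a constant $c_\eps$ with the following property. If $\min(n,m-n)\ge c_\eps$ and $P$ is the orthogonal projector onto an $n$-dimensional subspace of $\R^m$, then a program computes $Px$ using at most $(1+\eps)n(m-n)$ multiplications, $(1+\eps)n(m-n)$ additions and workspace $m^{1+\eps}$. If its constants are correctly rounded and it runs with unit roundoff $u\le m^{-c_\eps}$, without overflow or underflow, the error has norm at most $m^{c_\eps}u\|x\|_2$.

Conversely, for almost every subspace, any straight line computation of $Px$ with real constants and the operations $+,-,\times,\div$ needs at least $n(m-n)$ constants and $2n(m-n)-m$ operations.
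\end{theorem}
\begin{proof}
It suffices to prove the upper bounds for small $\eps$ and with $O(\eps)$ in place of $\eps$. Passing to $I-P$ costs $m$ subtractions, so assume that $n\le m/2$. Put $K=\lceil1/\eps\rceil$ and $b=\lceil n/K\rceil$.

Suppose first that $m\le n/\eps$. Divide the reflections in (\ref{banded}) into at most $K$ consecutive groups of at most $b$. The product of a group has the form $I-VTV^T$ \cite{schreiber}. Here the columns of $V$ are the $v_i$ in the group, and $T$ is upper triangular with
\begin{equation*}
T_{ii}=2,\qquad T_{ij}=-4v_i^TH_{i+1}\cdots H_{j-1}v_j\quad(i<j).
\end{equation*}
Only $m-n+b$ rows of each $V$ can be nonzero. These rows and the matrices $T$ together have at most $n(m-n)+2bn=(1+O(\eps))n(m-n)$ entries, all bounded by 4 in absolute value. Thus $P=G\,\mathrm{diag}(I_n,0)\,G^T$ is formed from these matrices and monomial matrices by $O(K)$ transposes, sums and products. Since $m^2\le2n(m-n)/\eps$, Theorem~\ref{general} with $N=m$ and tolerance $\eps^2$ gives the required counts.

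Now suppose that $m>n/\eps$. Pad an orthonormal basis with zero columns and split it into $m\times b$ matrices $U_1,\dots,U_K$. Set $U_0=U_{K+1}=0$ and $C_j=U_{j+1}-U_j$ for $0\le j\le K$. Then $U_k=\sum_{i<k}C_i=-\sum_{j\ge k}C_j$, so
\begin{equation*}
P=\sum_{k=1}^KU_kU_k^T=-\sum_{0\le i<j\le K}(j-i)\,C_jC_i^T.
\end{equation*}
These products are already sorted. At stage $j$ we apply $C_j$ to the known vector $\sum_{i<j}(j-i)C_i^Tx$, and at the same time we apply $C_j^T$ to $x$. Cut $C_j$ into $b\times b$ tiles and use Theorem~\ref{batch} on each. The number of operations of each kind is at most
\begin{equation*}
(K+1)\lceil m/b\rceil(1+\eps)b^2+O(Km+K^2b)=(1+O(\eps))\,n(m-n)
\end{equation*}
for large $n$, and the workspace is $O(m+b^{1+\eps})$.

For the error bound, expand each output as a sum over paths through the program, with one term for each path from an input. The program has $L=O(m^2)$ steps, so rounding changes each term by a relative amount at most $(1+u)^{2L}-1\le4Lu$. It is enough to show that the absolute values of the terms sum to at most $m^{O(1)}\|x\|_2$, where the exponent may depend on $\eps$.

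Apart from summations, the program consists of $O(1)$ stages. Each stage applies monomial matrices, corrections, or the algorithm (\ref{trilinear}) to a collection of vectors. Within a stage a path contains at most one multiplication, and is determined by that multiplication and its two ends. Hence there are $m^{O(1)}$ paths, each containing $O(1)$ constants.

These constants are also bounded by $m^{O(1)}$. The dense matrices have bounded entries, and the coefficients in Step~2 are $O(1)$. In Theorem~\ref{transpose}, let $j_0$ be the first interpolation node. Newton's formula
\begin{equation*}
\phi(j)=(-1)^{j_0}\sum_{k\le\deg\phi}(-2)^k\binom{j-j_0}k
\end{equation*}
gives $|\phi(j)|\le2^{O(r)}$ for $0\le j\le r$. Each $a_J$ is an average of the numbers $\pm\phi(|\sigma|)$, so it obeys the same bound. Changing to the rank one basis costs a further factor $2^{O(r)}=b^{O(1)}$. The constants of a correction are therefore at most $b^{O(1)}\|Z\|_2$. Each $Z$ is a product of $O(1)$ earlier matrices and the recursion has bounded depth, which proves the error bound.

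For the converse we use the classical transcendence degree argument \cite[chap.\ 5]{bcs}. Almost every subspace is the graph of an $(m-n)\times n$ matrix whose entries are algebraically independent over $\mathbf Q$. This matrix is $P_{21}P_{11}^{-1}$, so the entries of $P$ generate a field of transcendence degree at least $n(m-n)$. They lie in the field generated by the constants of the computation, which gives the first bound.

Carry out all operations between constants in advance. Let $L_1$ count the remaining operations with a constant operand, and let $L_2$ count the others. We have just seen that $L_1\ge n(m-n)$. Now differentiate the computation at a point where no divisor vanishes. An operation of the first kind scales a gradient, and one of the second kind forms a linear combination of two gradients. Up to scale, a combination of vectors $g$ and $g'$ is either $g'$ or $g+\lambda g'$. By induction, every gradient is a real multiple of a vector over a field $\mathbf Q(\lambda_1,\dots,\lambda_{L_2})$. The $m$ rows of $P$ are among these gradients, so $L_2+m\ge n(m-n)$. Adding the two inequalities finishes the proof.
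\qed\end{proof}

\section{Application}

The subspaces in \cite{irving} come from blend shape matrices, and the timings there are discussed in terms of memory traffic. The closest combination of blend shapes to a given mesh, in the least squares sense, is an orthogonal projection. Theorem~\ref{projector} determines both the arithmetic and the traffic of this operation to leading order, for large generic subspaces and with workspace $m^{1+o(1)}$. When $m=2n$ it lowers the flop count from $6n^2$ to $(2+o(1))n^2$ and the number of floats read from $2n^2$ to $(1+o(1))n^2$.

Theorem~\ref{general} also applies to several outputs at once, since monomial matrices can stack them. For a fixed $k$ and a preprocessed $N\times N$ matrix $A$, each of the following takes $(2+o(1))N^2$ flops in exact arithmetic:
\begin{enumerate}
\item the Krylov vectors $Ax,A^2x,\dots,A^kx$, and hence $k$ steps of GMRES;
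\item the product $Ax$ together with the solutions of $k$ nonsingular systems $(A-\sigma_iI)y_i=x$, for shifts known in advance;
\item the products of $x$ with $A$, $A^T$, $e^A$, the pseudoinverse of $A$, and both polar factors of $A$ when $A$ is nonsingular.
\end{enumerate}
Each list of products includes $Ax$, so the lower bound argument above shows that these counts are asymptotically optimal for almost every $A$. In each case the whole linear map is fixed during preprocessing. The theorem says nothing about a second product whose input is chosen arbitrarily after the first result has been seen.

The sizes at which these constructions overtake the usual algorithms are enormous, and we have not implemented them. Unlike (\ref{banded}), they use slightly more than the minimum storage and more than linear workspace. We do not know whether a projector can be applied in one pass over $(1+o(1))n(m-n)$ floats with workspace $O(m)$ when $m=2n$.

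\section{Acknowledgements}

Several ingredients are borrowed. Interpolating parity on a window of Hamming weights, as in Theorem~\ref{transpose}, is the device by which Alman and Williams \cite{alman} showed that Walsh--Hadamard matrices are not rigid. The symmetric rank one basis is the one behind \cite{solomonik}. Restricting a tensor power of an identity of Sch\"onhage to a single type follows Coppersmith \cite{coppersmith}, and no novelty is claimed for that part of Theorem~\ref{batch}. Step~1 of Theorem~\ref{general} adapts the block Krylov factorization of the inverse in \cite{eberly}, and is analogous to the shortcuts used to store a permutation together with its powers \cite{munro}. Step~2 uses redundancy in the manner of batch codes \cite{ishai}.

\begin{thebibliography}{99}

\bibitem{irving}
G.~Irving, Banded Householder representation of linear subspaces, Linear Algebra Appl. 436 (2012) 3196--3200; arXiv:1108.5822.

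\bibitem{brockett}
R.~W.~Brockett, D.~Dobkin, On the number of multiplications required for matrix multiplication, SIAM J. Comput. 5 (1976) 624--628.

\bibitem{coppersmith}
D.~Coppersmith, Rapid multiplication of rectangular matrices, SIAM J. Comput. 11 (1982) 467--471.

\bibitem{solomonik}
E.~Solomonik, J.~Demmel, Fast bilinear algorithms for symmetric tensor contractions, Comput. Methods Appl. Math. 21 (2021) 211--231.

\bibitem{yelim}
K.~Ye, L.-H.~Lim, Fast structured matrix computations: tensor rank and Cohn--Umans method, Found. Comput. Math. 18 (2018) 45--95; arXiv:1601.00292.

\bibitem{powers}
J.~Demmel, M.~Hoemmen, M.~Mohiyuddin, K.~Yelick, Avoiding communication in sparse matrix computations, in: Proc. IEEE IPDPS, 2008.

\bibitem{schonhage}
A.~Sch\"onhage, Partial and total matrix multiplication, SIAM J. Comput. 10 (1981) 434--455.

\bibitem{gathen}
J.~von zur Gathen, J.~Gerhard, Modern Computer Algebra, 3rd ed., Cambridge University Press, 2013.

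\bibitem{schreiber}
R.~Schreiber, C.~Van Loan, A storage-efficient WY representation for products of Householder transformations, SIAM J. Sci. Stat. Comput. 10 (1989) 53--57.

\bibitem{bcs}
P.~B\"urgisser, M.~Clausen, M.~A.~Shokrollahi, Algebraic Complexity Theory, Springer, 1997.

\bibitem{alman}
J.~Alman, R.~Williams, Probabilistic rank and matrix rigidity, in: Proc. 49th ACM STOC, 2017, pp. 641--652.

\bibitem{eberly}
W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, G.~Villard, Faster inversion and other black box matrix computations using efficient block projections, in: Proc. ISSAC, 2007, pp. 143--150.

\bibitem{munro}
J.~I.~Munro, R.~Raman, V.~Raman, S.~S.~Rao, Succinct representations of permutations and functions, Theoret. Comput. Sci. 438 (2012) 74--88.

\bibitem{ishai}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, A.~Sahai, Batch codes and their applications, in: Proc. 36th ACM STOC, 2004, pp. 262--271.

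\end{thebibliography}
\end{document}
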